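# Online Learning by Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner works by enumeration if it fixes an order on its hypotheses in advance and always predicts with the first one that fits the data. On noise-free data this describes empirical risk minimisation with a fixed preference order, minimum description length, and maximum a posteriori prediction. If confined to the target class, such a learner can fail even at Littlestone dimension 1. We show that, when further hypotheses are allowed, enumeration learns every binary class that can be learned with a mistake bound. Every class of Littlestone dimension $d$ lies in a class of dimension at most $8d$ which can be ordered so that enumeration makes at most $2^{O(d)}$ mistakes. For a countable class the order can be an ordinary sequence. The exponential is necessary: some classes force $2^d-1$ mistakes on every enumeration.

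## 1 Introduction

This paper determines the power of a very old learning rule in the mistake-bound model. The rule, called *identification by enumeration* by Gold [Gol67], is to list the hypotheses once and for all, and to use the first that has not been refuted. Whether all learning can be put in this form is a classical question in the theory of learning in the limit, where an affirmative answer is known as Wiehagen's thesis [Wie91, Köt17].

We ask the same question for online classification. A class can be learned with a bounded number of mistakes exactly when its Littlestone dimension $d$ is finite [Lit88]. The learner which proves this computes each hypothesis from the current version space, and follows no fixed preference. *Can every such class be learned with a bounded number of mistakes by enumeration, and at what cost?*

The familiar bounds do not answer this. They depend on the size of the class, on its eluder dimension [LKFS22], or on the prior weight of the target [PH05], none of which is controlled by $d$. Others need special structure, such as closure under intersection [HSW90]. We know of no earlier bound in terms of $d$ alone, nor of a source posing the question in exactly this form.

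Our main result is that the answer is yes, and that the worst-case cost is $2^{\Theta(d)}$. Every class of dimension $d$ has a regulariser, taking $O(d)$ values, for which each realisable sample has at most $2^{O(d)}$ best interpolants. Any rule for breaking the remaining ties then gives a mistake bound. For a countable class we also obtain a prior under which maximum a posteriori prediction makes $2^{O(d)}$ mistakes, however small the weight of the target.

#### Terminology and notation

A *class* is a nonempty set $H$ of functions $X\to\{0,1\}$, where $X$ is any set. A *sample* is a finite set of examples $(x,y)$. A function *fits* a sample if it agrees with all its examples. A sample or finite sequence is *$H$-realisable* if some member of $H$ fits it.

Consider a complete binary tree with a point of $X$ at each internal node, and labels $0$ and $1$ on the two edges leaving that node. The class $H$ *shatters* the tree if every root-to-leaf path is $H$-realisable. The *Littlestone dimension* $\operatorname{Ldim}H$ is the supremum of the depths of shattered trees. We use the following immediate consequence of this definition.

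> $(*)$ If $\operatorname{Ldim}V$ is finite and $x\in X$, there is a label $s(V,x)$ such that $\{h\in V:h(x)\ne s(V,x)\}$ is empty or has smaller dimension than $V$.

We write $\log$ for the binary logarithm and $\ln$ for the natural one. All learners are deterministic, and we make no claims about computation.

#### Outline

Section 2 introduces enumeration and three laws that it obeys. Section 3 constructs an entropy for distributions on a class, and Section 4 uses it to define the regulariser. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 treats larger label sets and records what remains open.

## 2 Learners and Their Laws

A **learner** maps each realisable sequence of examples to a hypothesis $X\to\{0,1\}$. It makes a **mistake** when its current hypothesis is wrong on the next example. Its **mistake bound** on $H$ is the supremum of its number of mistakes over $H$-realisable sequences.

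**Definition 2.1.** An **enumeration** for $H$ is a well-ordered class $G\supseteq H$. Its learner returns the first member of $G$ that fits all the examples received.

**Example 2.2.** Let $H$ consist of the indicators of single points of an infinite set. It has dimension 1. If $G=H$, then whenever the hypothesis is the indicator of $x$ we may present $(x,0)$, and so force any number of mistakes. If we instead put the zero function in front of $H$, there is at most one mistake. So it is essential that $G$ may be larger than $H$.

The names of the following laws come from inductive inference.

**Definition 2.3.** A learner is

- **consistent** if its hypothesis fits all the examples received;
- **conservative** if it changes its hypothesis only after a mistake;
- **set-driven** if its hypothesis depends only on the set of examples received.

The learner of an enumeration obeys all three.

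**Remark 2.4.** Consistency together with either one of the other laws costs nothing. Littlestone's learner returns $x\mapsto s(V,x)$, where $V$ is the set of members of $H$ that fit the data. It is consistent and set-driven. If it recomputes this hypothesis only after mistakes, it is consistent and conservative. In both cases $(*)$ gives the mistake bound $\operatorname{Ldim}H$. We shall see that the three laws together can cost exponentially more.

**Remark 2.5.** Orders have been used for related purposes. Order compression schemes [DDSZ13] also select the first fitting member of a larger class, but they bound the size of one well-chosen subsample, whereas we must bound every run of mistakes. Lu [Lu26] uses an order on finite samples to characterise learning with finitely many, but not uniformly many, mistakes. Chase and Freitag [CF20] enlarge a Littlestone class to make it learnable from equivalence queries, with no requirement of a fixed order.

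## 3 An Entropy for Littlestone Classes

Until the end of Section 5, fix a class $H$ of finite dimension $d\ge1$. A **vote** is a finitely supported probability distribution on $H$.

We need a substitute for Shannon entropy which is bounded in terms of $d$, even when $H$ is infinite. The principle that online learnability yields a bounded, uniformly convex potential is familiar from mirror descent [SST11]. Our potential is explicit. Its analysis uses the device of splitting weighted copies of Littlestone's learner, as in [AL99, BPS09].

**Definition 3.1.** A **cover** $w$ assigns nonnegative weights to finitely many nonempty subclasses $V\subseteq H$, with $w(H)>0$. Put
$$\|w\|=\sum_V w(V)\,4^{\operatorname{Ldim}V},\qquad w[h]=\sum_{V\ni h}w(V).$$
The **entropy** of a vote $\mu$ is
$$\Psi(\mu)=\inf_w\ \mathbb E_{h\sim\mu}\log\frac{\|w\|}{w[h]}.$$

Since $0<w[h]\le\|w\|$, we have $\Psi\ge0$. The cover supported on $H$ alone shows that $\Psi\le2d$. As an infimum of affine functions, $\Psi$ is concave. The next lemma gives a definite gain when the votes being mixed clearly disagree somewhere.

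**Lemma 3.2.** *Let $x\in X$, and let $\mu_0,\mu_1$ be votes with $\mu_y\{h:h(x)\ne y\}\le1/13$ for $y=0,1$. For $0\le\lambda\le1$,*
$$\Psi\big((1-\lambda)\mu_0+\lambda\mu_1\big)\ \ge\ (1-\lambda)\Psi(\mu_0)+\lambda\Psi(\mu_1)+\tfrac12\min(\lambda,1-\lambda).$$

*Proof.* Suppose first that $\lambda=1/2$, and put $\mu=(\mu_0+\mu_1)/2$. Given a cover $w$ and a label $y$, form a cover $w_y$ by adding up the following contributions.

- Each $V$ with $s(V,x)=y$ gives weight $w(V)$ to itself.
- Each other $V$ gives weight $w(V)/4$ to itself, and weight $w(V)$ to $\{h\in V:h(x)=y\}$ if that set is nonempty.

By $(*)$, a subclass of the second kind contributes to $\|w_y\|$ at most half of what it contributed to $\|w\|$. Each $V$ is of the first kind for one label and of the second kind for the other. Hence
$$\|w_0\|+\|w_1\|\le\tfrac32\|w\|.$$

Moreover $w_y[h]\ge w[h]$ when $h(x)=y$, and $w_y[h]\ge w[h]/4$ always. Therefore
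$$\Psi(\mu_y)\le\log\|w_y\|-\mathbb E_{\mu_y}\log w[h]+\tfrac2{13}.$$
Averaging over $y$ and using concavity of the logarithm gives
$$\frac{\Psi(\mu_0)+\Psi(\mu_1)}2\le\mathbb E_\mu\log\frac{\|w\|}{w[h]}-\log\tfrac43+\tfrac2{13}.$$
Since $\log\frac43-\frac2{13}>\frac14$, taking the infimum over $w$ proves this case.

For $\lambda<1/2$, write the mixture as $(1-2\lambda)\mu_0+2\lambda\mu$ and use concavity. The case $\lambda>1/2$ is symmetric. ∎

## 4 Levels

The hypotheses that we add to $H$ are the outcomes of votes which are nearly unanimous at every point. Such majorities appear in the good sets of Malliaris and Shelah [MS14], and majority votes serve as online predictors in [HLM21]. We rank them by trading entropy against dissent.

**Definition 4.1.** For a vote $\mu$ and any function $g\colon X\to\{0,1\}$, put
$$\operatorname{err}(\mu,g)=\sup_{x\in X}\mu\{h:h(x)\ne g(x)\},\qquad \operatorname{score}(\mu,g)=\Psi(\mu)-26d\cdot\operatorname{err}(\mu,g).$$
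Let $G$ be the class of all $g$ for which some vote has nonnegative score. The **level** $\ell(g)$ of $g\in G$ is the largest integer $j$ for which some vote has score at least $j/8$. Fix such a vote $\mu_g$, and call it the **witness** of $g$.

Point masses show that $H\subseteq G$. Since $\Psi\le2d$, every $g\in G$ satisfies
$$0\le\ell(g)\le16d,\qquad \operatorname{err}(\mu_g,g)\le\tfrac1{13}.\tag{1}$$
In particular $g$ is the pointwise weighted majority of its witness.

**Proposition 4.2.** $\operatorname{Ldim}G\le8d$.

*Proof.* Take a shattered tree of depth $D$, and choose for each leaf a member of $G$ that fits its path. Attach to each node the average of the witnesses at the leaves below it. By (1), Lemma 3.2 applies to the two children of every internal node. So the vote at the root has entropy at least $D/4$, and hence $D/4\le2d$. ∎

**Definition 4.3.** Let $A\subseteq G$ be finite and nonempty. Its **majority** $m_A$ is the pointwise majority of its members, with ties resolved to $0$. Its **spread** is
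$$\delta(A)=\max_{x\in X}\ \min_{y\in\{0,1\}}\frac{|\{g\in A:g(x)=y\}|}{|A|}.$$
Writing $\mu_A$ for the average of its witnesses, its **gain** is
$$J(A)=\Psi(\mu_A)-\frac1{|A|}\sum_{g\in A}\Psi(\mu_g).$$

By concavity, $0\le J(A)\le2d$.

**Lemma 4.4.** *Let $A\subseteq G$ be finite and nonempty.*

1. *$\operatorname{score}(\mu_A,m_A)\ge\frac18\min_{g\in A}\ell(g)+J(A)-26d\,\delta(A)$.*
2. *If $|A|\ge2$, then $J(A)\ge1/4$.*
3. *Suppose that the value at some point $x$ divides $A$ into nonempty parts $A_1,A_2$, with $|A_1|=\delta|A|$ and $\delta\le1/2$. Then*
$$J(A)\ge\delta J(A_1)+(1-\delta)J(A_2)+\delta/2.$$

*Proof.* (1) At each point, at most a fraction $\delta(A)$ of $A$ differs from $m_A$. Thus
$$\operatorname{err}(\mu_A,m_A)\le\delta(A)+\frac1{|A|}\sum_{g\in A}\operatorname{err}(\mu_g,g).$$
Substitute this into the definition of the score.

(2) The vote $\mu_A$ is the average of $(\mu_g+\mu_{g'})/2$ over pairs of distinct members of $A$. Each pair differs at some point, so Lemma 3.2 gives it gain at least $1/4$. Now use concavity.

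(3) The average witness of either part disagrees with that part's label at $x$ with probability at most $1/13$. Apply Lemma 3.2 to $\mu_{A_1}$ and $\mu_{A_2}$, and subtract the average of $\Psi(\mu_g)$ over $A$. ∎

## 5 The Main Result

We can now state the theorem, for the class $G$ and the levels of Definition 4.1.

**Theorem 5.1.** *Let $H$ have Littlestone dimension $d\ge1$. The class $G\supseteq H$ has dimension at most $8d$, and the following hold.*

1. *Among the members of $G$ that fit a given $G$-realisable sample, at most $2^{35d}$ have the highest level.*
2. *Every learner that always returns a fitting member of highest level has mistake bound at most $2^{40d}$ on $G$. In particular this holds for every enumeration of $G$ by decreasing level.*
3. *If $H$ is countable, then $G$ can be enumerated as a finite or infinite sequence $g_1,g_2,\dots$ whose learner has mistake bound at most $2^{75d}$ on $G$.*

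The plan is to show that if too many hypotheses tie, then the majority of some of them has a higher level. The closest earlier arguments come from private learning [GGKM21, Lyu25]. There one passes to the highest dimension at which a suitably stable hypothesis exists, and obtains lists of candidates whose size is exponential in roughly $d^2$.

By Lemma 4.4(1), we need a subfamily whose spread is small compared with its gain. It would be wasteful to insist on spread $O(1/d)$, since a larger gain pays for a larger spread. Using this trade at every scale is what makes the exponent linear in the following lemma.

**Lemma 5.2.** *Every finite $F\subseteq G$ with $|F|>2^{35d}$ has a subset $A$, with $|A|\ge2$, such that*

- *(a) $104d\,\delta(A)<J(A)$;*
- *(b) $J(A')\ge J(A)/2$ whenever $A'\subseteq A$ and $|A'|\ge|A|/2$.*

*Proof.* On $[0,2d]$ define
$$\psi(u)=2u\ln\frac{104e^2d}{u},\qquad\psi(0)=0.$$
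Its derivative is $\psi'(u)=2\ln(104ed/u)\ge2\ln(52e)$, so $\psi$ is increasing and concave. Also
$$\psi(2d)=4d\ln(52e^2)<35d\ln2.$$
It follows that $\ln|F|>\psi(J(F))$.

Choose a nonempty $A\subseteq F$, minimal under inclusion, such that
$$\ln|A|>\psi(J(A)).\tag{2}$$
For a singleton both sides vanish, so $|A|\ge2$. Write $J=J(A)$ and $\delta=\delta(A)$. Then $\delta>0$, and $J\ge1/4$ by Lemma 4.4(2).

To prove (a), divide $A$ at a point attaining its spread, obtaining parts $A_1,A_2$ of sizes $\delta|A|$ and $(1-\delta)|A|$. We have
$$\ln|A|=\delta\ln\frac1\delta+(1-\delta)\ln\frac1{1-\delta}+\delta\ln|A_1|+(1-\delta)\ln|A_2|.$$
The first two terms add up to at most $\delta\ln(e/\delta)$. Therefore
$$\begin{aligned}
\ln|A|&\le\delta\ln(e/\delta)+\delta\,\psi(J(A_1))+(1-\delta)\,\psi(J(A_2))&&\text{(minimality)}\\
&\le\delta\ln(e/\delta)+\psi(J-\delta/2)&&\text{(concavity and Lemma 4.4(3))}\\
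&\le\delta\ln(e/\delta)+\psi(J)-\tfrac\delta2\,\psi'(J)&&\text{(concavity)}\\
&=\psi(J)+\delta\ln\frac{J}{104d\,\delta}.
\end{aligned}$$
By (2) the last logarithm is positive, which is (a).

For (b) we may assume $A'\ne A$. Minimality and (2) give
$$\psi(J(A'))\ge\ln|A'|\ge\ln|A|-\ln2>\psi(J)-\ln2.$$
If $J(A')<J/2$, however, then $J-J(A')>1/8$, and so
$$\psi(J)-\psi(J(A'))>\tfrac18\cdot2\ln(52e)>\ln2.$$
This is a contradiction. ∎

Call a set $B$ of functions **majority-closed** if it contains the majority, with ties resolved to $0$, of each of its finite nonempty subsets. The set of all functions fitting a given sample is majority-closed.

**Lemma 5.3.** *If $B$ is majority-closed and meets $G$, then at most $2^{35d}$ members of $G\cap B$ have the highest level occurring in $G\cap B$.*

*Proof.* Let $j$ be that level. If there are more such members, apply Lemma 5.2 to $2^{35d}+1$ of them. For the resulting $A$, Lemma 4.4 gives
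$$\operatorname{score}(\mu_A,m_A)\ge\frac j8+\frac34J(A)>\frac{j+1}8.$$
So $m_A$ belongs to $G\cap B$ and has level greater than $j$, a contradiction. ∎

*Proof of Theorem 5.1.* The bound on the dimension is Proposition 4.2, and (1) is a case of Lemma 5.3. Write $K=2^{35d}$.

For (2), fix a run of the learner and a level $j$ that it uses. Let $S$ be the sample on which it first returns a hypothesis of level $j$. Every later hypothesis also fits $S$, so by (1) it uses at most $K$ hypotheses of level $j$. A hypothesis that makes a mistake is never used again. There are therefore at most $(16d+1)K\le2^{40d}$ mistakes.

For (3) we cannot simply sort by level, since a level may be infinite. Write $H=\{h_1,h_2,\dots\}$, and let $B_n$ be the set of pointwise Boolean combinations of $h_1,\dots,h_n$. These sets are finite, increasing and majority-closed. Each $g\in G$ is the weighted majority of a finitely supported vote, so it belongs to some $B_n$. Call the least such $n$ its *stage*.

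Order $G$ by increasing stage, within a stage by decreasing level, and otherwise arbitrarily. Each stage is finite, so this order is a sequence. Fix a run of its learner.

We first count the hypotheses used from one stage $n$. When one of them is returned, no member of an earlier stage fits the data. It therefore has the highest level among the fitting members of $G\cap B_n$. The fitting members of $B_n$ form a majority-closed set. So Lemma 5.3 and the argument for (2) show that at most $(16d+1)K$ hypotheses of stage $n$ are used.

We next show that at most $K$ stages are used. Otherwise choose one returned hypothesis from each of $K+1$ stages, and let $A$ be the subset of these given by Lemma 5.2. The learner only moves forward in the order, so these hypotheses were returned in order of stage. Let $A'$ consist of the earliest $\lceil|A|/2\rceil$ members of $A$. Then $\delta(A')\le2\delta(A)$, and hence
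$$26d\,\delta(A')<J(A)/2\le J(A').$$
By Lemma 4.4(1), $m_{A'}\in G$. Its stage is at most the largest stage in $A'$.

Let $f$ be the earliest member of $A\setminus A'$, and let $S$ be a sample on which $f$ was returned. Since $m_{A'}$ precedes $f$, it is wrong on some $(x,y)\in S$. Every member of $A\setminus A'$ fits $S$. So at $x$, at least $\lfloor|A|/2\rfloor\ge|A|/3$ members of $A$ take the value $y$, while at least $|A'|/2\ge|A|/4$ take the other value. Thus $\delta(A)\ge1/4$. But Lemma 5.2(a) and $J(A)\le2d$ give $\delta(A)<1/52$, a contradiction.

The learner therefore uses at most $(16d+1)K^2\le2^{75d}$ hypotheses, each of which makes at most one mistake. ∎

**Remark 5.4.** Part (2) says that a binary class has a finite mistake bound if and only if it has one under a learner that minimises a fixed regulariser subject to fitting the data. Indeed, take the regulariser to be $16d-\ell$ on $G$ and infinite elsewhere. For part (3), give $g_i$ prior weight proportional to $2^{-i}$, or a codeword of length $i$. The learner is then the maximum a posteriori, or minimum description length, predictor.

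## 6 Lower Bounds

We now show that the exponential is forced by the three laws alone. The topological method is that of Chase, Chornomaz, Moran and Yehudayoff [CCMY24], who bound list replicability below by half the dual VC dimension. We apply it to nested samples, using the following result [Fan52] in the form stated in [ST06].

**Ky Fan's theorem.** *Let $U_1,\dots,U_m$ be open sets covering the sphere $\mathbb S^n$, none containing a pair of antipodal points. There are $i_1<\dots<i_{n+2}$ and $p\in\mathbb S^n$ such that $(-1)^kp\in U_{i_k}$ for every $k$.*

In particular, some point lies in at least $\lceil n/2\rceil+1$ of the sets.

**Lemma 6.1.** *Let $X_0\subseteq X$ be finite, and for each $x\in X_0$ let $f_x\colon\mathbb S^n\to\mathbb R$ be continuous and odd. For $t\ge0$ put*
$$S(p,t)=\{(x,1):f_x(p)>t\}\cup\{(x,0):f_x(p)<-t\}.$$
*Suppose that $S(p,0)$ is nonempty and $H$-realisable for every $p$. Then every consistent, set-driven learner changes its hypothesis at least $\lceil n/2\rceil$ times on some $H$-realisable sequence.*

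*Proof.* Call $t$ *regular* for $p$ if $0<t<\max_x|f_x(p)|$ and $t$ differs from every $|f_x(p)|$. For each hypothesis $g$, let $U_g$ be the set of $p$ such that the learner returns $g$ on $S(p,t)$ for some regular $t$.

These sets cover the sphere, and only finitely many are nonempty. They are open, because a small change in $p$ preserves both the regularity of $t$ and the sample $S(p,t)$.

Suppose that $p$ and $-p$ both lie in $U_g$. A point $x$ maximising $|f_x(p)|$ then occurs in the two corresponding samples with opposite labels. This is impossible, since $g$ fits both.

By Ky Fan's theorem, some $p$ lies in $\lceil n/2\rceil+1$ of the sets. The samples $S(p,t)$ are nested. Presenting the examples of $S(p,0)$ in decreasing order of $|f_x(p)|$ therefore produces at least that many different hypotheses. ∎

**Theorem 6.2.** *For every $d\ge1$ there is a finite class of Littlestone dimension $d$ on which every consistent, conservative, set-driven learner has mistake bound at least $2^d-1$. In particular this holds for every enumeration.*

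*Proof.* Let $N=2^{d+1}-1$, and let $X$ consist of the nonempty proper subsets of $\{1,\dots,N\}$. Let $H=\{h_1,\dots,h_N\}$, where $h_i(x)=1$ exactly when $i\in x$. Repeated bisection gives a shattered tree of depth $d$, and there is no deeper one because $N<2^{d+1}$.

Identify $\mathbb S^{N-2}$ with the unit vectors of $\mathbb R^N$ whose coordinates sum to zero. Writing $u_+=\max(u,0)$, put
$$f_x(p)=\Big(\min_{i\in x}p_i-\max_{i\notin x}p_i\Big)_+-\Big(\min_{i\notin x}p_i-\max_{i\in x}p_i\Big)_+.$$
This function is continuous and odd. It is positive when $x$ is the set of indices at which $p$ is largest, so $S(p,0)$ is nonempty. If $i$ is any such index, then $h_i$ fits $S(p,0)$.

Lemma 6.1 now gives $\lceil(N-2)/2\rceil=2^d-1$ changes of hypothesis. For a conservative learner each change follows a mistake. ∎

**Remark 6.3.** The number of levels in Theorem 5.1 is also optimal up to a constant factor. Let $H$ consist of the indicators of subsets of $\mathbb N$ of size at most $d$, a class of dimension $d$. Suppose that some larger class is given levels so that every $H$-realisable sample has a finite, nonempty set of best fitting members.

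Take a sample whose set $P$ of positive points has size less than $d$. Each best member other than the indicator of $P$ takes the value $1$ somewhere outside $P$, and can be refuted by a negative example. One further positive example, at an unused point, refutes the indicator of $P$. The best level has now dropped. This can be done $d$ times, so at least $d+1$ levels are needed.

## 7 Discussion

### 7.1 More than two labels

The Littlestone dimension extends to any label set $Y$ by allowing any two distinct labels on the edges leaving a node. It still characterises mistake-bounded learning [DSBS15], and $(*)$ still holds. Whether enumeration suffices depends on $Y$.

**Proposition 7.1.** *If $|Y|=q\ge2$ is finite, every class of dimension $d\ge1$ has an enumeration with mistake bound $q^{O(d)}$.*

*Proof.* For $g\colon X\to Y$, define a binary function on pairs $(x,Z)$, with $Z\subseteq Y$, by setting $g^\flat(x,Z)=1$ exactly when $g(x)\in Z$. Let $H^\flat=\{h^\flat:h\in H\}$.

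We bound $\operatorname{Ldim}H^\flat$ by giving a learner for it. Keep a list of subclasses of $H$, initially just $H$, and give $V$ the weight $(2q)^{\operatorname{Ldim}V}$. On $(x,Z)$, let $V$ vote $1$ exactly when $s(V,x)\in Z$, and follow the weighted majority. After a mistake, replace each wrong voter $V$ by its nonempty subclasses $\{h\in V:h(x)=y\}$ with $y\ne s(V,x)$.

By $(*)$ this at least halves the weight of the wrong voters, so the total weight is multiplied by at most $3/4$. The target remains in some listed subclass, so the total is always at least $1$. Hence $\operatorname{Ldim}H^\flat\le3d\log(2q)$.

Apply Theorem 5.1 to $H^\flat$, and consider the witness of any member of the enlarged class. By (1), at each $x$ it gives every set of labels probability at most $1/13$ or at least $12/13$. Some single label must then have probability at least $12/13$. Otherwise, adding labels one at a time would produce a set with probability in $(1/13,2/13]$.

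Every member of the enlarged class is therefore $g^\flat$ for some $g\colon X\to Y$. Since $g$ fits $(x,y)$ exactly when $g^\flat$ fits $((x,\{y\}),1)$, the enumeration and its mistake bound transfer. ∎

For infinitely many labels the theorem fails. Our example combines the topological obstruction for large-margin halfspaces [BHH+25] with the device of giving each concept a label of its own [Pab24].

**Proposition 7.2.** *There is a class with infinitely many labels and dimension at most 2 on which no consistent, conservative, set-driven learner has a finite mistake bound.*

*Proof.* Let $X$ be the unit sphere of real $\ell^2$. For $p\in X$, let $h_p(x)$ be $1$ if $\langle p,x\rangle>3/4$, be $0$ if $\langle p,x\rangle<-3/4$, and otherwise be the label $p$.

After one example, the remaining parameters $p$ form a set of diameter at most $\sqrt2<3/2$. So at no point do both labels $0$ and $1$ remain possible. Every other label leaves at most one concept. The remaining class therefore has dimension at most 1, and the whole class has dimension at most 2.

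For any $n$, regard $\mathbb S^n$ as a subset of $X$. Choose a finite $X_0\subseteq\mathbb S^n$ such that each $p\in\mathbb S^n$ has $\langle p,x\rangle>3/4$ for some $x\in X_0$. Put
$$f_x(p)=\big(\langle p,x\rangle-\tfrac34\big)_+-\big(-\langle p,x\rangle-\tfrac34\big)_+.$$
Then $S(p,0)$ is nonempty and $h_p$ fits it. Lemma 6.1, whose proof is unaffected by additional labels, gives $\lceil n/2\rceil$ mistakes. Since $n$ is arbitrary, there is no finite bound. ∎

### 7.2 Further questions

We have determined the worst-case cost of enumeration up to the constant in the exponent, which we have not tried to optimise. The best base remains open. So does the cost for an individual class: the class of Remark 6.3, ordered by size, needs only $d$ mistakes, while that of Theorem 6.2 needs $2^d-1$. It would be useful to have a combinatorial parameter that accounts for this difference.

## 8 Conclusion

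Every binary class that can be learned with a bounded number of mistakes can be so learned by taking the first fitting hypothesis from a fixed list. The list consists of nearly unanimous majority votes, and enlarges the Littlestone dimension by at most a factor of eight. The worst-case mistake bound at dimension $d$ is $2^{\Theta(d)}$. This cost comes from the laws that enumeration obeys: a consistent learner can be conservative or set-driven at no cost, but being both can require exponentially many mistakes.
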